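# Exact Continuous Penalties for ℓ₂-ℓ₀ Minimization with a Given Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalty is exact for ℓ₀-regularized least squares if, for all data, substituting it for the ℓ₀-norm keeps the global minimizers and creates no local minimizer. Soubies, Blanc-Féraud and Aubert gave conditions on piecewise smooth separable penalties that are sufficient for every matrix, and proved them necessary when the columns are orthogonal. We determine all exact continuous separable penalties for each given matrix, with no smoothness assumption. Concavity is needed only where the slope of the penalty is below a threshold given by a linear program. As a consequence, the earlier conditions are necessary if and only if the matrix has full column rank. We then drop separability. We characterize all penalties that keep the global minimizers, and we identify the pointwise infimum of the exact ones. For every matrix and every ε > 0, we construct an exact continuous penalty for which all local minimizers are within ε of the optimal value. The value ε = 0 cannot be reached.

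**Key words** ℓ₀-regularized least squares, exact continuous relaxation, underdetermined systems, local minimizers, nonseparable penalties

## 1 Introduction

This paper deals with the minimization over $\mathbb R^N$ of

$$G_{\ell_0}(x):=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0, \tag{1}$$

where $A\in\mathbb R^{M\times N}$, $d\in\mathbb R^M$, $\lambda>0$, and $\|x\|_0$ is the number of nonzero entries of $x$. A common approach replaces the last term by a continuous penalty $\Phi$, which may depend on $A$ and $\lambda$ but not on $d$:

$$\tilde G(x):=\tfrac12\|Ax-d\|^2+\Phi(x). \tag{2}$$

We call $\Phi$ *exact for $A$* when both of the following hold:

$$\forall d\in\mathbb R^M,\quad \arg\min\tilde G=\arg\min G_{\ell_0}, \tag{P1}$$

$$\forall d\in\mathbb R^M,\quad \text{every local minimizer of }\tilde G\text{ is a local minimizer of }G_{\ell_0}. \tag{P2}$$

Le Thi et al. [6] studied the preservation of global minimizers by the Capped-ℓ₁ penalty. Soubies, Blanc-Féraud and Aubert introduced the CEL0 penalty [12]. In [13], the work closest to ours, they gave five conditions on separable, locally Lipschitz, piecewise $C^2$ penalties. Three of them prescribe values of the penalty and place it above CEL0. The other two make $\tilde G$ strictly concave along each coordinate wherever the penalty is not constant, away from the origin. These conditions imply (P1) and (P2) for every $A$ [13, Theorems 13 and 18]. Their necessity is derived from the case of orthogonal columns, which requires $M\ge N$. The authors point out in [13, Section 4] that weaker conditions may exist for a specific matrix and specific data.

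Later work has produced further sufficient conditions. Carlsson [2] proved exactness of the quadratic envelope with parameter $\gamma>\|A\|^2$. Bian and Chen [1] treated Capped-ℓ₁ with Lipschitz data terms. Essafri, Calatroni and Soubies [4, 5] extended the coordinate-wise concavity argument to nonquadratic data terms and box constraints, and the resulting landscapes are studied in [3]. Nonseparable penalties have been used for a different purpose, namely to keep $\tilde G$ convex [11]. To our knowledge, the exact penalties for a given nonorthogonal matrix have not been characterized, even for least squares.

**Contributions and outline** Section 2 describes the continuous functions of one variable whose unwanted minimizers avoid a given range of slopes. Section 3 contains the main result, Theorem 8. It gives necessary and sufficient conditions for (P1) and (P2) *for each fixed matrix* and every continuous separable penalty. Theorem 10 then tells exactly where the concavity required in [13] can be dropped. In particular, this concavity is not necessary for any underdetermined matrix. Section 4 removes separability. It characterizes (P1) for arbitrary penalties and constructs exact penalties whose local minimizers are all nearly global. Section 5 applies Theorem 8 to the MCP [15] and Capped-ℓ₁ [16] penalties.

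**Notations and definitions** We mostly follow [13]:

- $\mathbb I_N=\{1,\dots,N\}$, and $(e_i)$ is the standard basis of $\mathbb R^N$;
- $a_i$ is the $i$th column of $A$, assumed nonzero, and $\tau_i=\sqrt{2\lambda}/\|a_i\|$;
- $A_\omega$ is the submatrix with columns in $\omega\subseteq\mathbb I_N$, and $\sigma(x)$ is the support of $x$;
- a sign $s\in\{+,-\}$ is identified with $\pm1$, and $\|\cdot\|$ is the Euclidean norm.

For $a>0$ we set

$$\phi_{\rm CEL0}(a;u)=\lambda-\tfrac12\big(\sqrt{2\lambda}-a|u|\big)_+^2 . \tag{3}$$

The CEL0 penalty is $\sum_i\phi_{\rm CEL0}(\|a_i\|;x_i)$, and $G_{\rm CEL0}$ is the corresponding functional (2). We use two facts from Nikolova [8].

- **(F1)** A point $x$ is a local minimizer of $G_{\ell_0}$ if and only if $\langle a_i,d-Ax\rangle=0$ for all $i\in\sigma(x)$.
- **(F2)** Global minimizers of $G_{\ell_0}$ exist, and $A_{\sigma(x)}$ has independent columns at each of them. By (F1), they are finite in number.

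## 2 One dimensional analysis

Fix $a>0$ and a continuous function $\phi:\mathbb R\to\mathbb R$. Define

$$D(u):=\Big\{p\in\mathbb R:\ \phi(u+t)-\phi(u)\ge pt-\tfrac{a^2}{2}t^2\ \text{ for all } t\text{ near }0\Big\},\qquad E:=\bigcup_{u\ne0}D(u)\setminus\{0\}. \tag{4}$$

A point $u$ is a local minimizer of $\frac12(a\,\cdot-d)^2+\phi$ exactly when $a(d-au)\in D(u)$. In dimension one, (P2) therefore means $E=\emptyset$. In higher dimension, a slope $p\in E$ causes no harm if the other coordinates cannot sustain a residual that produces it. To measure what a coordinate can sustain, we set

$$S:=\{p\in\mathbb R:\ u\mapsto\phi(u)-pu\text{ has a local minimizer}\},\qquad L^s:=\sup_{u\in\mathbb R,\ t>0}\frac{\phi(u+st)-\phi(u)}{t}. \tag{5}$$

The next assumption will turn out to follow from (P1).

**Assumption 1.** *We have $\phi\ge\phi(0)=0$, and $\delta^s:=\liminf_{t\downarrow0}\phi(st)/t>0$ for both signs $s$.*

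Under this assumption, $0<\delta^s\le L^s\le+\infty$.

**Lemma 2** (description of $S$)**.** *Let Assumption 1 hold.*

1. *We have $(-L^-,L^+)\subseteq S\subseteq[-L^-,L^+]$, and $D(u)\subseteq[-L^-,L^+]$ for all $u$.*
2. *If $L^s<\infty$, then $sL^s\in S$ if and only if the supremum in (5) is attained. In that case $u\mapsto\phi(u)-sL^su$ has a nonzero local minimizer, so $sL^s\in E$.*

*Proof.* Write $g_p(u)=\phi(u)-pu$. If $u$ is a local minimizer of $g_p$, then $p\in D(u)$. Dividing the inequality in (4) by $|t|$ and letting $t\to0$ gives $D(u)\subseteq[-L^-,L^+]$.

Clearly $0\in S$. If $0<p<L^+$, then $g_p(u)<g_p(v)$ for some $u<v$, and $g_p\to+\infty$ at $-\infty$. Hence $g_p$ attains its minimum over $(-\infty,v]$ at an interior point, and $p\in S$. Negative $p$ are treated symmetrically.

For the second statement, take $s=+$ by symmetry. The function $g_{L^+}$ is nonincreasing. It thus has a local minimizer if and only if it takes the same value at two points, which means that the supremum is attained. It is then constant between these points, and every point strictly between them is a local minimizer. □

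**Lemma 3** (intermediate slopes)**.** *Let $p\in D(u)$ and $\phi(v)>\phi(u)+p(v-u)$. Put $\bar p=(\phi(v)-\phi(u))/(v-u)$. Then each $q$ strictly between $p$ and $\bar p$ belongs to $D(w)$ for some $w\neq v$ in the segment joining $u$ and $v$.*

*Proof.* By reflection we may assume $v>u$, so that $p<q<\bar p$. Then $g_q(v)>g_q(u)$, and $g_q$ attains its minimum over $[u,v]$ at some $w\ne v$. If $w>u$, then $w$ is a local minimizer of $g_q$, so $q\in D(w)$. If $w=u$, the inequality in (4) holds with slope $q$ for small $t>0$ by minimality. It holds for small $t<0$ because $qt\le pt$. □

We call $t\mapsto\phi(st)$, $t\ge0$, the *branch* of $\phi$ with sign $s$.

**Definition 4.** *Let $\kappa\in(0,+\infty]$. A branch $\psi$ satisfies condition $(C_\kappa)$ if $\psi\le\lambda$ and there exist $0\le\alpha\le\beta<\infty$ such that*

$$\psi(t)-\kappa t\ \text{ is nondecreasing on }[0,\alpha], \tag{6a}$$

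$$\psi(t)+\tfrac{a^2}{2}t^2\ \text{ is strictly concave on }[\alpha,\beta], \tag{6b}$$

$$\psi(t)=\lambda\ \text{ for } t\ge\beta. \tag{6c}$$

*For $\kappa=+\infty$, (6a) is replaced by $\alpha=0$.*

Thus a branch may have any shape on an initial interval, provided it rises there at rate at least $\kappa$. Note that $(C_\infty)$ implies $(C_\kappa)$ for every $\kappa$.

**Theorem 5** (penalties avoiding a range of slopes)**.** *Suppose that $\phi(u)=\lambda$ for $|u|$ large, and let $\kappa^\pm\in(0,+\infty]$. Then $E\cap(-\kappa^-,\kappa^+)=\emptyset$ if and only if, for both signs $s$, the branch with sign $s$ satisfies $(C_{\kappa^s})$.*

*Proof.* Put $\kappa=\kappa^+$. By reflection, it is enough to show that the positive branch satisfies $(C_\kappa)$ if and only if

$$\forall u>0,\quad D(u)\cap(-\kappa^-,\kappa)\subseteq\{0\}. \tag{7}$$

**$(C_\kappa)\Rightarrow$ (7):** Let $u>0$ and $p\in D(u)$. If $u\le\alpha$, taking $t\uparrow0$ in (4) and using (6a) gives $p\ge\kappa$. The case $\alpha<u<\beta$ is impossible, because the strictly concave function $v\mapsto\phi(v)+\frac{a^2}2(v-u)^2-pv$ would have an interior local minimizer. If $u\ge\beta$, then $u$ is a local maximizer of $\phi$, and (4) forces $p=0$.

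**(7) $\Rightarrow(C_\kappa)$:** For $p\in(-\kappa^-,\kappa)\setminus\{0\}$, the function $g_p$ has no local minimizer in $(0,\infty)$. Hence

$$g_p(v)\ge\min\{g_p(u),g_p(w)\}\qquad\text{whenever } 0\le u<v<w. \tag{8}$$

Take $p<0$, let $w\to+\infty$, and then let $p\uparrow0$. This shows that $\phi$ is nondecreasing on $[0,\infty)$. So $\phi\le\lambda$ there, and (6c) holds with $\beta=\min\{t\ge0:\phi(t)=\lambda\}$.

If $\kappa=\infty$, set $\alpha=0$. Otherwise let $\alpha\le\beta$ be the largest maximizer of $g_\kappa$ on $[0,\infty)$. By continuity in $p$, (8) also holds for $p=\kappa$. Hence $g_\kappa$ is nondecreasing on $[0,\alpha]$, which is (6a), and nonincreasing on $[\alpha,\infty)$.

Suppose that (6b) fails. On some subinterval of $[\alpha,\beta]$, the difference between $\phi(t)+\frac{a^2}2t^2$ and its chord then attains its minimum at an interior point $u$. This gives some $p\in D(u)$ with $\alpha<u<\beta$. The monotonicity of $\phi$ and $g_\kappa$ yields $0\le p\le\kappa$, so (7) leaves two cases.

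- If $p=0$, apply Lemma 3 with $v=\beta$, using $\phi(\beta)>\phi(u)$.
- If $p=\kappa<\infty$, apply Lemma 3 with $v=\alpha$, using $g_\kappa(\alpha)>g_\kappa(u)$.

In both cases we obtain $q\in(0,\kappa)\cap D(w)$ with $w>0$, contradicting (7). □

For $\kappa^\pm=\infty$, Theorem 5 characterizes (P2) in dimension one. Hence $(C_\infty)$ is the derivative-free form of the two concavity conditions of [13, Theorem 9].

## 3 When the penalty is separable

From now on, $A$ is a fixed matrix with nonzero columns. In this section $\Phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i$ is continuous. Subtracting constants, we assume $\phi_i(0)=0$. A subscript $i$ marks the objects of Section 2 built from $\phi_i$ and $a=\|a_i\|$.

**Theorem 6** (necessary and sufficient conditions for (P1))**.** *Property (P1) holds for $A$ if and only if, for all $i\in\mathbb I_N$,*

$$\phi_i(u)=\lambda\quad\text{for }|u|\ge\tau_i, \tag{9a}$$

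$$\phi_i(u)>\phi_{\rm CEL0}(\|a_i\|;u)\quad\text{for }0<|u|<\tau_i. \tag{9b}$$

*Proof.* **(9) ⇒ (P1):** This is [13, Theorem 13], and we recall why no smoothness is needed. Let $Y$ be the set of $x$ such that $|x_i|\ge\tau_i$ for all $i\in\sigma(x)$. Both $\tilde G$ and $G_{\ell_0}$ equal $G_{\rm CEL0}$ on $Y$ and exceed it elsewhere. Moreover, $G_{\rm CEL0}$ is affine in $x_i$ on $[-\tau_i,0]$ and on $[0,\tau_i]$. Given $x\notin Y$, we can therefore move its coordinates one at a time to reach $x'\in Y$ with $G_{\rm CEL0}(x')\le G_{\rm CEL0}(x)$. Then $x'$ is strictly better than $x$ for both functionals, and (P1) follows.

**(P1) ⇒ (9):** Take $d=ta_i$ with $|t|\ge\tau_i$. The minimum of $G_{\ell_0}$ is $\lambda$, and it is attained at $te_i$. By (P1),

$$\phi_i(t)\le\phi_i(u)+\tfrac12\|a_i\|^2(u-t)^2\qquad\forall u\in\mathbb R. \tag{10}$$

Exchanging $t$ and $u$ gives $|\phi_i(t)-\phi_i(u)|\le\frac12\|a_i\|^2(u-t)^2$ when $|t|,|u|\ge\tau_i$. So $\phi_i$ is constant on $[\tau_i,\infty)$ and on $(-\infty,-\tau_i]$. For $t=\pm\tau_i$, the origin is also a global minimizer, whence $\phi_i(t)=\tilde G(0)=\lambda$. If $u$ lies strictly between $0$ and this $t$, then $ue_i$ is not a global minimizer. So (10) is strict, which is (9b). □

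The conditions for (P1) thus involve only the column norms. Property (P2) also depends on the linear relations between the columns. Define

$$Q:=\{r\in\mathbb R^M:\ \langle a_i,r\rangle\in S_i\ \ \forall i\in\mathbb I_N\},\qquad \kappa_i^s:=\sup_{r\in Q}\ s\langle a_i,r\rangle. \tag{11}$$

Suppose that every $\phi_i$ satisfies Assumption 1. By Lemma 2, $Q$ is then described by the inequalities $s\langle a_i,r\rangle\le L_i^s$, each of which is strict unless $\phi_i$ has an affine piece of slope $sL_i^s$. So $Q$ is a convex neighbourhood of $0$, and $0<\kappa_i^s\le L_i^s$. Linear programming duality gives

$$\kappa_i^s=\min\Big\{\sum_{j\in\sigma(c)}L_j^{\operatorname{sign}c_j}|c_j|:\ Ac=sa_i\Big\}\in(0,+\infty]. \tag{12}$$

In words, $\kappa_i^s$ is the smallest weighted ℓ₁ cost of writing $sa_i$ as a combination of the columns.

**Proposition 7** (criterion for (P2))**.** *Let every $\phi_i$ satisfy Assumption 1. Then (P2) holds for $A$ if and only if*

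$$\forall r\in Q,\ \forall i\in\mathbb I_N,\quad\langle a_i,r\rangle\notin E_i. \tag{13}$$

*Proof.* See Appendix A. □

We can now state the main result.

**Theorem 8** (necessary and sufficient conditions for (P1) and (P2))**.** *Let $A$ be any matrix with nonzero columns. A continuous separable penalty with $\phi_i(0)=0$ is exact for $A$ if and only if the following three conditions hold:*

1. *every $\phi_i$ satisfies (9a) and (9b);*
2. *the set $Q$ is open;*
3. *for all $i\in\mathbb I_N$ and both signs $s$, the branch $t\mapsto\phi_i(st)$ satisfies $(C_{\kappa_i^s})$.*

*Proof.* By Theorem 6, the first condition is equivalent to (P1). Assume that it holds. Then Assumption 1 holds with $\delta_i^s\ge\sqrt{2\lambda}\|a_i\|$, so (P2) is equivalent to (13).

By Lemma 2, an endpoint of $S_i$ that belongs to $S_i$ also belongs to $E_i$. Under (13), every $r\in Q$ therefore satisfies $-L_i^-<\langle a_i,r\rangle<L_i^+$ for all $i$, and $Q$ is open. When $Q$ is open, its image under $r\mapsto\langle a_i,r\rangle$ is the interval $(-\kappa_i^-,\kappa_i^+)$. Hence (13) holds if and only if $Q$ is open and $E_i\cap(-\kappa_i^-,\kappa_i^+)=\emptyset$ for all $i$. Theorem 5 concludes the proof. □

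**Remark 9.** *The sufficient conditions of [13] correspond to (9) together with $(C_\infty)$ on all $2N$ branches. All the sets $E_i$ are then empty, and (13) is automatic. By (9b), CEL0 remains a lower bound for the exact separable penalties of each fixed matrix.*

The next result measures how far an exact penalty can depart from the conditions of [13]. Let $W(\Phi)$ be the set of pairs $(i,s)$ whose branch satisfies $(C_\infty)$.

**Theorem 10** (which branches must be concave)**.** *A set $W\subseteq\mathbb I_N\times\{+,-\}$ equals $W(\Phi)$ for some continuous separable penalty exact for $A$ if and only if the vectors $sa_i$, $(i,s)\in W$, generate the range of $A$ as a convex cone.*

*Proof.* Let $\Phi$ be exact, let $W=W(\Phi)$, and suppose that the cone is smaller than the range of $A$. By separation, there is a nonzero $w$ in this range with $s\langle a_i,w\rangle\le0$ for all $(i,s)\in W$. Since $A^Tw\ne0$, some pair $(i,s)$ has $s\langle a_i,w\rangle>0$. This pair is not in $W$, so $\kappa_i^s<\infty$ by Theorem 8.

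The ray $\mathbb R_+w$ therefore leaves the open set $Q$, at a point $r\in\overline Q\setminus Q$. There is then a pair $(j,s')$ with

$$s'\langle a_j,r\rangle=L_j^{s'}\qquad\text{and}\qquad s'L_j^{s'}\notin S_j.$$

The equality gives $\kappa_j^{s'}=L_j^{s'}$ and $(j,s')\notin W$. So this branch satisfies (6a) with some $\alpha>0$, and $\phi_j(s'\alpha)\ge L_j^{s'}\alpha$. The supremum in (5) is thus attained, and Lemma 2 gives $s'L_j^{s'}\in S_j$, a contradiction.

Conversely, suppose that the cone is the range of $A$. Set

$$P=\{r:\ s\langle a_i,r\rangle<2\sqrt{2\lambda}\|a_i\|\ \ \forall(i,s)\in W\}.$$

Each $\pm a_j$ lies in the cone, so $K=\max_j\sup_{r\in P}|\langle a_j,r\rangle|$ is finite. Choose $k>\max\{K,\sqrt{2\lambda}\max_j\|a_j\|\}$. Use the branch $\phi_{\rm CEL0}(2\|a_i\|;t)$ for $(i,s)\in W$, and the branch $\min\{kt,\lambda\}$ otherwise.

Then (9) holds, $Q=P$ is open, and $\kappa_i^s\le K<k$ for all pairs. Branches of the first kind satisfy $(C_\infty)$. Those of the second kind violate $(C_\infty)$, but satisfy $(C_{\kappa_i^s})$ with $\alpha=\beta=\lambda/k$. By Theorem 8 the penalty is exact, and $W(\Phi)=W$. □

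**Corollary 11.**

1. *Condition $(C_\infty)$ on all branches is necessary for exactness if and only if $A$ has full column rank.*
2. *Among penalties of the form $\phi_i(u)=\psi(\|a_i\||u|)$ with a common profile $\psi$, it is necessary for every $A$.*

*Proof.* If the columns are independent, all $2N$ vectors $\pm a_i$ are needed to generate the range as a cone. If they are dependent, the vectors $\pm a_i$ from a basis suffice. In the second statement, either all branches satisfy $(C_\infty)$ or none does, and Theorem 10 excludes $W(\Phi)=\emptyset$. □

It can even happen that no $\phi_i$ of an exact penalty meets the conditions of [13]. An example is given by $A=(1\ \ 1)$ and $W=\{(1,-),(2,+)\}$.

## 4 Extension to nonseparable penalties

Let $m(d)=\min G_{\ell_0}$, and let $X_A$ be the set of points that are global minimizers of $G_{\ell_0}$ for at least one $d$. The role of CEL0 is now played by

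$$\Phi_A(x):=\sup_{d\in\mathbb R^M}\ m(d)-\tfrac12\|Ax-d\|^2. \tag{14}$$

This is the proximal hull [10, Example 1.44], or quadratic envelope [2], of $\lambda\|\cdot\|_0$, with the norm replaced by the seminorm $\|A\cdot\|$.

Let $\Omega$ be the family of sets $\omega\subseteq\mathbb I_N$, including $\emptyset$, for which $A_\omega$ has independent columns. Let $\Pi_\omega$ be the orthogonal projector onto the range of $A_\omega$. By (F2),

$$m(d)-\tfrac12\|Ax-d\|^2=\min_{\omega\in\Omega}\Big\{\lambda\sharp\omega-\tfrac12\|\Pi_\omega d\|^2\Big\}+\langle Ax,d\rangle-\tfrac12\|Ax\|^2. \tag{15}$$

This function of $d$ is concave and continuous. It depends only on the projection of $d$ onto the range of $A$, and it tends to $-\infty$ as this projection grows. Hence the supremum in (14) is attained.

**Theorem 12** (property (P1) for arbitrary penalties)**.** *A function $\Phi:\mathbb R^N\to\mathbb R$ with $\Phi(0)=0$ satisfies (P1) for $A$ if and only if*

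$$\Phi=\lambda\|\cdot\|_0\ \text{ on }X_A\qquad\text{and}\qquad\Phi>\Phi_A\ \text{ outside }X_A. \tag{16}$$

*Proof.* Under (16), $\tilde G=G_{\ell_0}$ on $X_A$ and $\tilde G>m(d)$ elsewhere. This gives (P1).

Conversely, assume (P1), and put $\Delta(d)=m(d)-\min\tilde G$. Let $x$ and $x'$ be global minimizers for the data $d$ and $d'$. Evaluate $G_{\ell_0}$ with data $d'$ at $x$, and $\tilde G$ with data $d$ at $x'$. This gives $\Delta(d')-\Delta(d)\le\langle A(x'-x),d'-d\rangle$. The right-hand side is symmetric in the two data, so

$$|\Delta(d')-\Delta(d)|\le\langle A(x'-x),d'-d\rangle.$$

Sum these inequalities along the data $kd/n$, $k=0,\dots,n$, using the minimizers $0$ and $x$ at the two ends. The sum telescopes to $|\Delta(d)-\Delta(0)|\le\langle Ax,d\rangle/n$. Since $\Delta(0)=0$ and $n$ is arbitrary, $\Delta\equiv0$.

Thus $\Phi(x)\ge m(d)-\frac12\|Ax-d\|^2$ for all $x$ and $d$, with equality exactly when $x$ is a global minimizer for $d$. For $x\in X_A$, such a $d$ gives $\Phi(x)=\lambda\|x\|_0$. For $x\notin X_A$, a maximizer $d$ in (14) gives $\Phi(x)>\Phi_A(x)$. □

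We next show that imposing (P2) does not raise this lower bound. Let $Z$ be the set of triples $\zeta=(\mu,z,v)$, where

- $\mu=(\mu_\omega)_{\omega\in\Omega}$ is a probability vector,
- $z=(z^\omega)_{\omega\in\Omega}$ is a family of vectors of $\mathbb R^N$ with $\sigma(z^\omega)\subseteq\omega$,
- $v\in\ker A$.

Put $\pi(\zeta)=\sum_\omega\mu_\omega z^\omega+v$. For $\varepsilon>0$, define

$$F_d(\zeta):=\sum_{\omega\in\Omega}\mu_\omega\Big(\tfrac12\|Az^\omega-d\|^2+\lambda\sharp\omega\Big)+\tfrac\varepsilon2\big(1-\|\mu\|^2\big)+\varepsilon\|v\|, \tag{17}$$

$$\Phi_\varepsilon(x):=\inf\{F_0(\zeta):\ \zeta\in Z,\ \pi(\zeta)=x\}-\tfrac12\|Ax\|^2. \tag{18}$$

Mixing over supports is a standard way to convexify quadratic problems with indicator variables; see [14]. Adding a concave term to force the weights to a vertex goes back to Raghavachari [9]. When $A$ is injective, nonseparable exact penalties can also be obtained from [2, Theorem 5.3] with the norm $\|A\cdot\|$. The next theorem needs no rank assumption.

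**Theorem 13** (exact penalties with nearly global local minimizers)**.** *For every $A$ and every $\varepsilon>0$, the penalty $\Phi_\varepsilon$ is locally Lipschitz, vanishes at $0$, and is exact for $A$. For all $d$, every local minimizer $\hat x$ of the associated $\tilde G$ satisfies*

$$G_{\ell_0}(\hat x)\le m(d)+\varepsilon. \tag{19}$$

*Moreover, $\Phi_\varepsilon\to\Phi_A$ pointwise as $\varepsilon\downarrow0$. Hence $\Phi_A$ is the pointwise infimum of all continuous exact penalties that vanish at $0$.*

*Proof.* See Appendix B. □

Formula (18) involves exponentially many supports in general. Theorem 13 describes what exact penalties can achieve, and does not provide an efficient algorithm. The next proposition shows that both $\varepsilon>0$ and nonseparability are needed.

**Proposition 14.**

1. *If $\Phi$ is continuous and satisfies (P1), then for some $d$ the functional $\tilde G$ has a local minimizer that is not global.*
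2. *Let $N\ge2$ and $\rho=\max_{i\ne j}|\langle a_i,a_j\rangle|/(\|a_i\|\|a_j\|)$. If $\varepsilon<2\lambda\rho$, then (19) fails for some $d$ and $\hat x$, both for CEL0 and for every continuous separable penalty satisfying (P1).*

*Proof.* For $d_0=\tau_1a_1$, the global minimizers form a finite set containing $0$. Choose $0<\eta<\min_j\tau_j$ such that $0$ is the only one in the closed ball of radius $\eta$. Then $\tilde G(0)<\min_{\|x\|=\eta}\tilde G(x)$. This inequality persists for $d=(1+t)d_0$ with $t>0$ small, so $\tilde G$ then has a local minimizer of norm less than $\eta$. The global minimizers for this $d$ are the 1-sparse solutions of $Ax=d$, and their norms exceed $\eta$. This proves the first statement.

For the second, take $i,j$ attaining $\rho$, a sign $s$ with $s\langle a_i,a_j\rangle\le0$, and $t>1$. Put $\hat x=t(\tau_ie_i+s\tau_je_j)$ and $d=A\hat x$. By (3) or (9), each $\hat x_k$ is a local minimizer of $\phi_k$, so $\hat x$ is a local minimizer of $\tilde G$. Finally,

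$$G_{\ell_0}(\hat x)-G_{\ell_0}(0)=2\lambda-2\lambda t^2(1-\rho),$$

which tends to $2\lambda\rho$ as $t\downarrow1$. □

## 5 Analysis of the MCP and Capped-ℓ₁ penalties

The conditions of [13] exclude Capped-ℓ₁ on any coordinate, because it is linear on each side of the origin [13, Proposition 19]. Theorem 8 gives the precise range in which it can be combined with MCP. Fix $\omega\subseteq\mathbb I_N$ and set

$$\phi_i(u)=\phi_{\rm CEL0}(b_i;u)\quad(i\in\omega),\qquad \phi_j(u)=\lambda\min\{\theta_j|u|,1\}\quad(j\notin\omega), \tag{20}$$

with $b_i>\|a_i\|$ and $\theta_j>0$. The first functions are the exact MCPs of [13, Proposition 21], with $\gamma_i=1/b_i^2$.

**Proposition 15.** *With the convention $\inf\emptyset=+\infty$, the penalty (20) is exact for $A$ if and only if*

$$\forall j\notin\omega,\quad\lambda\theta_j\ge K_j:=\sqrt{2\lambda}\,\inf\Big\{\sum_{i\in\omega}b_i|c_i|:\ A_\omega c=a_j\Big\}. \tag{21}$$

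*Proof.* Let $P=\{r:|\langle a_i,r\rangle|<\sqrt{2\lambda}\,b_i\ \ \forall i\in\omega\}$. By Lemma 2,

$$Q=\{r\in P:\ |\langle a_j,r\rangle|\le\lambda\theta_j\ \ \forall j\notin\omega\}.$$

So $Q$ is a nonempty, relatively closed subset of the connected open set $P$. It is open if and only if $Q=P$. By duality, $\sup_{r\in P}|\langle a_j,r\rangle|=K_j$, so $Q=P$ is equivalent to (21). This proves necessity.

Assume (21). Since $P$ contains the ball of radius $\sqrt{2\lambda}$, we have $\lambda\theta_j\ge K_j\ge\sqrt{2\lambda}\|a_j\|$. Together with $b_i>\|a_i\|$, this gives (9). The MCP branches satisfy $(C_\infty)$. For $j\notin\omega$ we have $\kappa_j^\pm=K_j$, and $(C_{K_j})$ holds with $\alpha=\beta=1/\theta_j$. Theorem 8 applies. □

Hence Capped-ℓ₁ can be used on $N-\operatorname{rank}A$ coordinates of an exact penalty. By Theorem 10, it can never be used on more.

## 6 Conclusion

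Theorem 8 characterizes the exact continuous separable penalties for each matrix. The conditions for global minimizers are those of [13]. For local minimizers, linear relations between the columns restrict the concavity requirement to slopes below the thresholds (12). Without separability, the infimum of the exact penalties is $\Phi_A$, and all local minimizers can be brought arbitrarily close to the optimal value. We have not characterized (P2) for nonseparable penalties, nor determined how much of this gain is available with penalties that are cheap to evaluate.

## A Proof of Proposition 7

For $x\in\mathbb R^N$ and $r\in\mathbb R^M$, write $d=Ax+r$ and $p_j=\langle a_j,r\rangle$. Then

$$\tilde G(x+h)-\tilde G(x)=\tfrac12\|Ah\|^2+\sum_j\big[\phi_j(x_j+h_j)-\phi_j(x_j)-p_jh_j\big]. \tag{22}$$

Call $(x,r)$ a *violation* if (22) is nonnegative for all small $h$ and $x_ip_i\ne0$ for some $i$. By (F1), property (P2) holds if and only if there is no violation.

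▶ **Proof of (P2) ⇒ (13)**

Let $r\in Q$. For each $j$, choose a local minimizer $x_j$ of $u\mapsto\phi_j(u)-p_ju$. For every such choice, (22) is nonnegative for small $h$. Since there is no violation,

$$r\in Q,\ p_j\ne0\quad\Longrightarrow\quad 0\text{ is the unique local minimizer of }u\mapsto\phi_j(u)-p_ju. \tag{23}$$

By Lemma 2, no $p_j$ is then an endpoint of $S_j$. So $(1+\eta)r\in Q$ for some $\eta>0$. Applying (23) to this point gives $(1+\eta)|p_j|\le\delta_j^{\operatorname{sign}p_j}$ whenever $p_j\ne0$. Hence $-\delta_j^-<p_j<\delta_j^+$ for all $j$, and there is $c>0$ such that

$$\phi_j(t)-p_jt\ge c|t|\qquad\text{for all }j\text{ and all small }t.$$

Suppose that $p_i\in E_i$, so that $p_i\neq0$ and $p_i\in D_i(u)$ for some $u\ne0$. Take $x=ue_i$. We have

$$\tfrac12\|Ah\|^2\ge\tfrac12\|a_i\|^2h_i^2-|h_i|\,\|a_i\|\sum_{j\ne i}\|a_j\|\,|h_j|.$$

Using (4) for the $i$th term of (22), we obtain for small $h$

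$$\tilde G(x+h)-\tilde G(x)\ge\sum_{j\ne i}\big(c-|h_i|\,\|a_i\|\,\|a_j\|\big)|h_j|\ge0.$$

So $(x,r)$ is a violation. This contradiction proves (13).

▶ **Proof of (13) ⇒ (P2)**

Suppose that $(x,r)$ is a violation, with $x_ip_i\ne0$, and write $s_j=\operatorname{sign}p_j$. We construct a descent direction in $\ker A$.

Restricting (22) to each axis gives $p_j\in D_j(x_j)\subseteq[-L_j^-,L_j^+]$. Thus $p_i\in E_i$, and $\vartheta r\in Q$ for all $\vartheta\in(0,1)$. We claim that

$$\phi_i(x_i-s_it)\le\phi_i(x_i)-|p_i|t\qquad\text{for }0<t\le|x_i|. \tag{24}$$

Otherwise Lemma 3 applies with $u=x_i$ and $v=x_i-s_it$, and $s_i\bar p<|p_i|$. It gives $\vartheta p_i\in D_i(w)$ for some $\vartheta\in(0,1)$ and some $w$ with $|w-x_i|<|x_i|$. Then $w\ne0$, so $\vartheta p_i\in E_i$. This contradicts (13) at the point $\vartheta r$.

If $|p_i|=L_i^{s_i}$, then (24) shows that the supremum in (5) is attained. By Lemma 2, we therefore have $p_i\in S_i$ in all cases. Define

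$$T=\{j\ne i:\ p_j\text{ is an endpoint of }S_j\},\qquad T_0=\{j\in T:\ p_j\notin S_j\},$$

and consider the following system in $w\in\mathbb R^M$:

$$\langle a_i,w\rangle=0,\qquad s_j\langle a_j,w\rangle\le0\ \ (j\in T\setminus T_0),\qquad s_j\langle a_j,w\rangle<0\ \ (j\in T_0). \tag{25}$$

If $w$ were a solution, then for small $\eta>0$ we would have $r+\eta w\in Q$ and $\langle a_i,r+\eta w\rangle=p_i\in E_i$, contrary to (13). So (25) has no solution. In particular $T_0\ne\emptyset$, since otherwise $w=0$ would be one.

Motzkin's theorem of the alternative [7, Chapter 2] now provides $c_0\in\mathbb R$ and numbers $c_j\ge0$, $j\in T$, not all zero on $T_0$, such that

$$\sum_{j\in T}c_js_ja_j=c_0s_ia_i.$$

Taking the inner product with $r$ gives $c_0|p_i|=\sum_{j\in T}c_j|p_j|>0$, so $c_0>0$. The vector

$$y=\sum_{j\in T}c_js_je_j-c_0s_ie_i$$

lies in $\ker A$. For $j\in T$ we have $|p_j|=L_j^{s_j}$, so

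$$\phi_j(x_j+s_jt)-\phi_j(x_j)\le|p_j|t\qquad\text{for all }t>0. \tag{26}$$

By Lemma 2, this inequality is strict when $j\in T_0$.

Put $h=ty$ in (22), with $t>0$ small. The quadratic term vanishes. By (24) and (26), every bracket is nonpositive and at least one is negative. Hence $\tilde G(x+ty)<\tilde G(x)$ for all small $t>0$, contradicting the definition of a violation. □

## B Proof of Theorem 13

Let $H(x)\ge0$ denote the infimum in (18). If $\pi(\zeta)=x$, then $\sum_\omega\mu_\omega Az^\omega=Ax$, so $F_d(\zeta)=F_0(\zeta)-\langle Ax,d\rangle+\frac12\|d\|^2$. Therefore

$$\tilde G(x)=\inf\{F_d(\zeta):\ \zeta\in Z,\ \pi(\zeta)=x\}. \tag{27}$$

**The infimum is finite and attained.** Taking $\mu_{\{i\}}=1/N$, $z^{\{i\}}=Nx_ie_i$ and $v=0$ shows that $H(x)\le C(1+\|x\|^2)$ for some constant $C$. Along a minimizing sequence, $v$ is bounded. So is $\mu_\omega\|z^\omega\|^2$, because $A_\omega$ is injective. Pass to a subsequence along which $\mu$ and $v$ converge. If $\mu_\omega$ has a positive limit, we may assume that $z^\omega$ converges. Otherwise $\mu_\omega z^\omega\to0$, and we take $z^\omega=0$ in the limit. The resulting triple is feasible and optimal.

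**The penalty is locally Lipschitz.** Let $\zeta$ and $\zeta'$ be optimal for $x$ and $x'$, and let $t\in[0,1]$. Define $\zeta''$ by

$$\mu''=(1-t)\mu+t\mu',\qquad\mu''_\omega z''^\omega=(1-t)\mu_\omega z^\omega+t\mu'_\omega z'^\omega,\qquad v''=(1-t)v+tv',$$

with $z''^\omega=0$ when $\mu''_\omega=0$. Apply convexity to the first and last terms of (17). The middle term exceeds the corresponding convex combination by $\frac\varepsilon2t(1-t)\|\mu-\mu'\|^2\le\varepsilon t$. Hence

$$H\big((1-t)x+tx'\big)\le(1-t)H(x)+tH(x')+\varepsilon t.$$

For $0<\|h\|\le1$, choose $t=\|h\|$ and $x'=x+h/t$. Then

$$H(x+h)-H(x)\le\Big(C\big(1+(1+\|x\|)^2\big)+\varepsilon\Big)\|h\|.$$

Exchanging the two points shows that $H$, and hence $\Phi_\varepsilon$, is locally Lipschitz.

**Property (P1).** We have $F_d\ge m(d)$ on $Z$. Equality holds exactly when $v=0$, $\mu$ is concentrated on a single $\omega$, and $\frac12\|Az^\omega-d\|^2+\lambda\sharp\omega=m(d)$. In that case $\pi(\zeta)=z^\omega$ is a global minimizer of $G_{\ell_0}$. By (F2), every global minimizer arises in this way. Since (27) is attained, (P1) holds and $\min\tilde G=m(d)$. Taking $d=0$ gives $\Phi_\varepsilon(0)=0$.

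**Property (P2) and the bound (19).** Let $\hat x$ be a local minimizer of $\tilde G$, and let $\zeta$ be any optimal triple for $\hat x$ in (27). For $\zeta'\in Z$ near $\zeta$,

$$F_d(\zeta')\ge\tilde G(\pi(\zeta'))\ge\tilde G(\hat x)=F_d(\zeta).$$

So $\zeta$ is a local minimizer of $F_d$ on $Z$. Shrinking $v$ shows that $v=0$. Since $F_d$ is strictly concave in $\mu$, the vector $\mu$ is concentrated on a single $\omega$. Thus $\hat x=z^\omega$, and

$$\tilde G(\hat x)=\tfrac12\|A\hat x-d\|^2+\lambda\sharp\omega\ge G_{\ell_0}(\hat x).$$

Varying $z^\omega$ shows that $\hat x$ is a least squares solution on $\omega\supseteq\sigma(\hat x)$. By (F1), (P2) holds.

Let $x^\star$ be a global minimizer of $G_{\ell_0}$, and let $\omega^\star=\sigma(x^\star)\in\Omega$. If $\omega^\star=\omega$, then $\tilde G(\hat x)=m(d)$. Otherwise $\mu_{\omega^\star}=0$, and we may have chosen the optimal triple with $z^{\omega^\star}=x^\star$. Moving a weight $t$ from $\omega$ to $\omega^\star$ then changes $F_d$ by

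$$t\big(m(d)-\tilde G(\hat x)\big)+\varepsilon t(1-t).$$

This is nonnegative for small $t>0$, so $\tilde G(\hat x)\le m(d)+\varepsilon$. This proves (19).

**The limit $\varepsilon\downarrow0$.** Since $\tilde G\ge m(d)$ for all $d$, we have $\Phi_\varepsilon\ge\Phi_A$. Fix $x$, and let $d$ maximize the concave function (15). The optimality condition reads $Ax=\sum_\omega\mu_\omega\Pi_\omega d$, for a probability vector $\mu$ carried by the sets $\omega$ that attain the minimum in (15). Choose $z^\omega$ supported in $\omega$ with $Az^\omega=\Pi_\omega d$, and put $v=x-\sum_\omega\mu_\omega z^\omega\in\ker A$. Then (27) gives $\tilde G(x)\le m(d)+\varepsilon(\frac12+\|v\|)$, that is,

$$\Phi_\varepsilon(x)\le\Phi_A(x)+\varepsilon\big(\tfrac12+\|v\|\big).$$

The vector $v$ does not depend on $\varepsilon$, so $\Phi_\varepsilon(x)\to\Phi_A(x)$. Finally, the proof of Theorem 12 shows that every exact penalty vanishing at $0$ is at least $\Phi_A$. □
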